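# Maximum-norm convergence of an algorithm for multivariate isotonic regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multivariate isotonic regression, introduced by Sasabuchi, Inutsuka and Kulatunga [11], fits $k$ vectors of dimension $p$ by weighted least squares under a partial order. The same authors [12] compute it by cycling through the $p$ coordinates and solving a univariate problem at each step. Their main result [12, Theorem 4.3] involves a number $b$ formed from the covariance matrices $\Lambda_\nu$. If $b<1$, every entry of the error after $n$ cycles is at most $b^n/(1-b)$ times the largest change made in the first cycle. This factor does not depend on $k$, the order, the data, or the scales of the individual $\Lambda_\nu$.

Convergence alone does not require $b<1$. As reported in [12], Nomakuchi and Shi [7] stated this in the bivariate case. In general it follows from the theory of block coordinate descent (see, e.g., Li et al. [5]), and Hansohm and Hu [3] gave another convergent algorithm. The sharpest estimate known to us is due to Park [9] (see Gladin and Ibodova [2] for box constraints): each cycle reduces the excess loss at least by the contraction factor of the unconstrained Gauss–Seidel method. The loss, however, is a weighted sum of squares. The resulting bound on individual entries contains a factor which grows with $k$ and is unbounded in the ratios of the variances.

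In this paper we determine how far the entrywise estimate of [12] extends. We fix $p$ and let the $\Lambda_\nu$ be arbitrary positive multiples of matrices from a compact set $\mathcal S$ of positive definite matrices, not all diagonal. Constants depend only on $\mathcal S$.

* With no further condition, we prove a geometric bound for the largest error whose constant is free of the scales of the $\Lambda_\nu$. Its rate is strictly smaller than the rate given by the one-cycle factor of [9] (Theorem 4.1).
* For every $n$ we find the best possible constant in the theorem of [12], taken over all $k$, orders and scales. It is finite exactly when a number $b_*\le b$ is less than one (Theorem 4.2).
* In the worst case, the number of cycles needed to reduce the largest error by a factor $\varepsilon\le1/2$ has exact order $\log(1/\varepsilon)$ if $b_*<1$, and $k+\log(1/\varepsilon)$ otherwise (Theorem 4.3).
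* For a common equicorrelated covariance matrix and the simple order, the condition $\rho>-1/(2p-3)$ of [12, Corollary 4.1] is necessary for convergence uniform in $k$ (Corollary 5.1).

Section 2 contains the definitions, and section 3 the algorithm and two lemmas. Convergence is studied in section 4 and the simple order in section 5.

## 2 Definitions and basic theorems

Let $\ll$ be a partial order on a set $K$ of $k$ points. A $p\times k$ matrix $\theta$ has columns $\theta_\nu$ and rows $\theta^i$. Inequalities between vectors are entrywise, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the largest absolute entry. For square matrices, $\|\cdot\|_{\rm op}$ is the corresponding operator norm.

DEFINITION 2.1. The matrix $\theta$ is *isotonic* if $\theta_\mu\le\theta_\nu$ whenever $\mu\ll\nu$. The *isotonic regression* $\hat\theta$ of $x$ is the isotonic matrix minimizing $\sum_\nu(x_\nu-\theta_\nu)'\Lambda_\nu^{-1}(x_\nu-\theta_\nu)$.

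For $p=1$ we write $a_\nu=\Lambda_\nu^{-1}$ and $\hat\theta=Px$. An *averaging operator* replaces a row vector by its $a$-weighted means over the sets of a partition of $K$. We use the following known facts.

THEOREM 2.1. (i) ([12, section 2]) *The regression exists and is unique. Let $f$ have columns $\Lambda_\nu^{-1}(x_\nu-\theta_\nu)$. An isotonic $\theta$ equals $\hat\theta$ if and only if each row $f^i$ is orthogonal to $\theta^i$ and has nonpositive scalar product with every isotonic row.*

(ii) ([10, section 1.3]) *$Px$ is obtained by averaging $x$ over the level sets of $Px$.*

(iii) (Moreau [6]) *A nonexpansive map of a Hilbert space which is the gradient of a convex function has the form $u\mapsto\arg\min_v\{\frac12|v-u|^2+\phi(v)\}$, with $\phi$ proper, closed and convex.*

The map $P$ is continuous, and there are finitely many averaging operators. By (ii), any segment therefore splits into finitely many pieces on each of which $P$ agrees with one of them. Hence
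$$Pu-P\tilde u=\bar E(u-\tilde u)\tag{2.1}$$
for some convex combination $\bar E$ of averaging operators. In particular $\|Pu-P\tilde u\|\le\|u-\tilde u\|$.

From now on $p\ge2$ and $\mathcal S$ is as in section 1. The letter $C$ denotes positive constants depending only on $\mathcal S$.

DEFINITION 2.2. A *problem of size $k$* consists of a partial order on $K$, data $x$, a starting matrix $\theta^{(0)}$, and matrices $\Lambda_\nu=w_\nu^{-1}\Sigma_\nu$ with $\Sigma_\nu\in\mathcal S$ and $w_\nu>0$.

For $\Sigma\in\mathcal S$ write $\Sigma^{-1}=D+L+L'$, with $D$ diagonal and $L$ strictly lower triangular. Put $B=(\beta_{ij})=-D^{-1}(L+L')$. A subscript $\nu$ on these symbols refers to $\Sigma_\nu$. The constant of [12] is
$$b=(p-1)^{1/2}\max_{\Sigma,i}\Big(\sum_j\beta_{ij}^2\Big)^{1/2}.$$

DEFINITION 2.3. For $d\in\mathbb R^p$ with $d\ge0$, let $h_i(d)=\max_\Sigma\sum_j|\beta_{ij}|d_j$. Define $Td$ recursively by
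$$(Td)_i=h_i\big((Td)_1,\dots,(Td)_{i-1},d_i,\dots,d_p\big).$$
Finally, put
$$b_*=\inf_{d>0}\max_i\frac{h_i(d)}{d_i},\qquad \gamma=\max_{\Sigma\in\mathcal S}\ \max_{0\ne v\in\mathbb C^p}\frac{|v^*Lv|}{|v^*(D+L)v|}.$$

Taking $d=\mathbf 1$ shows that $b_*\le b$. We have $0<\gamma<1$, because some $L$ is nonzero and
$$|v^*(D+L)v|^2-|v^*Lv|^2=(v^*Dv)(v^*\Sigma^{-1}v).\tag{2.2}$$
The map $T$ is continuous, monotone, positively homogeneous and subadditive. If $\mathcal S=\{\Sigma\}$, then $T$ is linear and $b_*$ is the spectral radius of $(|\beta_{ij}|)$. In that case $b_*<1$ says that $\Sigma^{-1}$ is an H-matrix.

LEMMA 2.1. *Let $y_0=0$ and $y_{q+1}=\mathbf 1+Ty_q$.*

(i) *If $b_*<r<1$, then $Td\le rd$ for some $d>0$. The $y_q$ converge to the unique solution $y\geq0$ of $y=\mathbf 1+Ty$, and every $u\ge0$ with $u\le\mathbf 1+Tu$ satisfies $u\le y$.*

(ii) *If $b_*\ge1$, then $Td\ge b_*d$ for some $d\ge0$ with $\|d\|=1$.*

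PROOF. (i) Choose $d>0$ with $h(d)\le rd$. Induction on $i$ gives $Td\le rd$. By monotonicity and subadditivity, $u\mapsto\mathbf 1+Tu$ is then a monotone contraction in the norm $\max_i|u_i|/d_i$. The assertions follow by iterating it.

(ii) For $\eta>0$, Brouwer's theorem gives $d>0$ with $\sum d_i=1$ and $h(d)+\eta\mathbf 1=\lambda d$. Necessarily $\lambda\ge b_*$. Letting $\eta\to0$ along a subsequence gives a nonzero $d\ge0$ with $h(d)\ge b_*d$. Normalize $d$ and use induction on $i$. □

## 3 The algorithm and two lemmas

Let $P_i$ be the univariate regression whose weight $a_{i\nu}$ is the $i$-th diagonal element of $\Lambda_\nu^{-1}$. Step $i$ of the algorithm replaces the row $\theta^i$ by $P_i$ applied to the vector with entries
$$x_{i\nu}+\sum_j\beta_{\nu ij}(\theta_{j\nu}-x_{j\nu}).\tag{3.1}$$
A cycle consists of steps $1,\dots,p$, and $\theta^{(n)}$ is the result of $n$ cycles. We allow any $\theta^{(0)}$. In [12] the last row of the starting matrix is computed from the others. Our $\theta^{(1)}$ is a start of that kind, so the two conventions differ by one cycle.

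The difference between (3.1) and $\theta_{i\nu}$ is $f_{i\nu}/a_{i\nu}$, with $f$ as in Theorem 2.1(i). Thus $\hat\theta$ is the only matrix left unchanged by every step. Let $z^i$ be the vector (3.1) at $\theta=\hat\theta$. Let $\Pi$ act on row $i$ of a matrix by
$$\Pi_i(u)=P_i(z^i+u)-\hat\theta^i.$$
Let $\mathcal L$ and $\mathcal U$ multiply column $\nu$ by $-D_\nu^{-1}L_\nu$ and $-D_\nu^{-1}L_\nu'$, respectively. The errors $e^{(n)}=\theta^{(n)}-\hat\theta$ then satisfy
$$e^{(n)}=\Pi\big(\mathcal Le^{(n)}+\mathcal Ue^{(n-1)}\big).\tag{3.2}$$

Consider two runs of the algorithm on the same data, and let $d_i^{(n)}$ be the maximum norm of the difference of their $i$-th rows after $n$ cycles. By (2.1),
$$d^{(n)}\le Td^{(n-1)}.\tag{3.3}$$

A problem can be enlarged without changing the errors of its first $n$ cycles. Add a point above all the others, and give it the same datum and starting value $R\mathbf 1$, with $R$ large. An example of size $k$ therefore gives examples of every larger size.

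Our first lemma supplies the examples. Given an isotonic matrix $\hat\theta$, join two comparable points by an $i$-edge if $\hat\theta^i$ has the same value at both. Call the connected components *$i$-blocks*, and let $E_i$ average over them with weights $a_{i\nu}$.

LEMMA 3.1. *For any order, any $\Lambda_\nu$ and any isotonic $\hat\theta$, there are data $x$ with regression $\hat\theta$ such that $\Pi_i(u)=E_iu$ for all $i$ and all sufficiently small $u$.*

PROOF. Let $1_\mu$ be the indicator of $\mu$. Let $f^i$ be the sum of $1_\mu-1_\nu$ over the $i$-edges with $\mu\ll\nu$, and put $x_\nu=\hat\theta_\nu+\Lambda_\nu f_\nu$. By Theorem 2.1(i), the regression of $x$ is $\hat\theta$.

For small $u$ the row $\xi=\hat\theta^i+E_iu$ is isotonic, and
$$a_{i\nu}(z^i+u-\xi)_\nu=f_{i\nu}+a_{i\nu}(u-E_iu)_\nu .$$
The last term sums to zero over each block. It is therefore a combination, with small coefficients, of the vectors $1_\mu-1_\nu$ belonging to $i$-edges. The whole right side is thus a positive combination of these vectors. Since $\xi$ is constant on blocks, Theorem 2.1(i) gives $\xi=P_i(z^i+u)$. □

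For these data and small $e^{(0)}$, the first $n$ cycles follow the *linear recursion* obtained from (3.2) by replacing each $\Pi_i$ with $E_i$. By scaling, every ratio of norms occurring in that recursion also occurs in the algorithm.

The second lemma replaces arbitrary weights by weights of controlled range. The device of grouping weights at large gaps comes from the layered least squares of Vavasis and Ye [14].

LEMMA 3.2. *For every problem and every $0<\delta\le1/2$ there are weights $\tilde w_\nu>0$ with*
$$\sum_\nu\tilde w_\nu\le(1+\delta^{-2})^{k-1}\min_\nu\tilde w_\nu\tag{3.4}$$
*and with the following property. Give the $p\times k$ matrices the inner product $\langle u,v\rangle=\sum_\nu\tilde w_\nu u_\nu'D_\nu v_\nu$ and its norm $|\cdot|$. There is a closed convex $\phi\ge0$ with $\phi(0)=0$ such that $\Psi(u)=\arg\min_v\{\frac12|v-u|^2+\phi(v)\}$ satisfies*
$$|\Pi(u)-\Psi(u)|\le C\delta|u|\qquad\text{for all }u.\tag{3.5}$$
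*For the original weights $\tilde w=w$, the map $\Pi$ is itself of this form.*

PROOF. Number the points, without regard to $\ll$, so that $w_1\le\dots\le w_k$. Divide them into consecutive groups $K_1,K_2,\dots$, starting a new group at $\nu\geq2$ whenever $w_\nu>\delta^{-2}\sum_{\mu<\nu}w_\mu$. Let $m_l$ be the least weight in $K_l$, and $M_l$ the total weight of $K_1\cup\dots\cup K_l$. Define
$$\lambda_1=1,\qquad\lambda_{l+1}m_{l+1}=\delta^{-2}\lambda_lM_l,\qquad\tilde w_\nu=\lambda_lw_\nu\quad(\nu\in K_l).$$
The $\lambda_l$ decrease. Hence $\tilde w_\nu\le\delta^{-2}\sum_{\mu<\nu}\tilde w_\mu$ for all $\nu\ge2$, whether or not $\nu$ starts a group. Also $\tilde w_\nu\ge\tilde w_1$, and (3.4) follows. Since $m_l\le M_l$, we have
$$\lambda_lM_l\le\delta^{2(l'-l)}\lambda_{l'}m_{l'}\qquad(l<l').\tag{3.6}$$

Let $R_l$ be multiplication by the indicator of $K_l$, and let $\Psi$ act on row $i$ by
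$$\Psi_i(u)=\sum_lR_l\Pi_i(R_lu).$$
In the inner product with weights $a_{i\nu}$, the map $P_i$ is the projection onto a closed convex cone. It is nonexpansive, and it is the gradient of the convex function given by half the squared norm of $P_iu$. Hence $u\mapsto R_l\Pi_i(R_lu)$ is a nonexpansive gradient of a convex function on $\mathbb R^{K_l}$. This remains true when the inner product on $\mathbb R^{K_l}$ is multiplied by $\lambda_l$.

Theorem 2.1(iii) therefore applies to $\Psi$. Since $\Psi(0)=0$, the function $\phi$ is minimal at $0$, and we normalize it by $\phi(0)=0$. The same argument with a single group proves the last assertion of the lemma.

It remains to prove (3.5). Fix a row $i$, write $a(A)=\sum_{\nu\in A}a_{i\nu}$, and let $E$ be any averaging operator for these weights. For $l<l'$, each of $R_lER_{l'}$ and $R_{l'}ER_l$ is an orthogonal direct sum over the sets $A$ of the partition. Only sets meeting both groups contribute. In the $a$-weighted norm, their summands have norm
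$$\frac{\{a(A\cap K_l)\,a(A\cap K_{l'})\}^{1/2}}{a(A)}\le\Big\{\frac{a(A\cap K_l)}{a(A\cap K_{l'})}\Big\}^{1/2}\le C\Big(\frac{M_l}{m_{l'}}\Big)^{1/2}.$$
Passing to $|\cdot|$ multiplies this by at most $(\lambda_l/\lambda_{l'})^{1/2}$. By (3.6), both operators have norm at most $C\delta^{l'-l}$. Applying (2.1) to $z^i+u$ and $z^i+R_lu$, we obtain
$$|R_l(\Pi_i(u)-\Psi_i(u))|\le C\sum_{l'\ne l}\delta^{|l-l'|}|R_{l'}u|.$$
Young's convolution inequality and summation over the rows give (3.5). □

## 4 Convergence of the algorithm

We begin with the estimate that requires no condition on $b$ or $b_*$.

THEOREM 4.1. *For every problem of size $k$ and every $n\ge1$,*
$$\|e^{(n)}\|\le\{C(1+n/k)\}^k\,\gamma^n\,\|e^{(0)}\|.\tag{4.1}$$
*The same bound holds with $\|\theta^{(1)}-\theta^{(0)}\|$ in place of $\|e^{(0)}\|$. Moreover, with $W=\sum w_\nu/\min w_\nu$,*
$$\|e^{(n)}\|\le Cn\,W^{1/2}\gamma^n\|e^{(0)}\|.\tag{4.2}$$

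PROOF. Let $\gamma<r\le(1+\gamma)/2$, and apply Lemma 3.2 with a $\delta$ to be chosen below. In the inner product of that lemma, $\mathcal U$ is the adjoint of $\mathcal L$, and both have norm at most $C$. Put
$$u_m=\mathcal Le^{(m)}+\mathcal Ue^{(m-1)},\qquad v_m=\Psi(u_m)\quad(m\ge1),\qquad v_0=0.$$
Since $u_m-v_m$ is a subgradient of $\phi$ at $v_m$, and $\phi(0)=0$,
$$\langle u_m-v_m,\,v_m-r^2v_{m-1}\rangle\ge\phi(v_m)-r^2\phi(v_{m-1}).$$
Multiplying by $r^{-2m}$ and summing gives
$$\sum_{m=1}^nr^{-2m}\langle v_m-u_m,\,v_m-r^2v_{m-1}\rangle\le0.\tag{4.3}$$
This is the inequality of Zames and Falb [15], in the weighted form of Lessard, Recht and Packard [4].

For $1\le m\le n$, put $X_m=r^{-m}e^{(m)}$ and $\eta_m=r^{-m}(v_m-e^{(m)})$. Put $X_0=\eta_0=0$, and
$$Y_m=(I-\mathcal L)X_m-r^{-1}\mathcal UX_{m-1},\qquad S^2=\sum_{m=1}^n|X_m|^2.$$
By (3.2) and (3.5), $(\sum|\eta_m|^2)^{1/2}\le C\delta(S+|e^{(0)}|)$. Furthermore,
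$$r^{-m}(v_m-r^2v_{m-1})=X_m-rX_{m-1}+\eta_m-r\eta_{m-1}.$$
Similarly $r^{-m}(v_m-u_m)=Y_m+\eta_m$, apart from an additional term $-r^{-1}\mathcal Ue^{(0)}$ when $m=1$. Thus (4.3) and the Cauchy–Schwarz inequality give
$$\sum_{m=1}^n\langle Y_m,X_m-rX_{m-1}\rangle\le C_1\big(\delta S^2+|e^{(0)}|S+|e^{(0)}|^2\big),\tag{4.4}$$
where $C_1\ge1$ depends only on $\mathcal S$.

To bound the left side from below, define $X_m=r^{m-n}X_n$ for $m>n$, and define $Y_m$ by the same formula as before. The additional summands vanish, so we may sum over all $m\ge1$. On expansion the terms $\langle\mathcal LX_m,X_m\rangle$ cancel, leaving
$$\sum_{m\ge1}|X_m|^2-\sum_{m\ge1}\langle ZX_m,X_{m-1}\rangle,\qquad Z=rI+(r^{-1}-r)\mathcal L.$$
By Parseval's identity, the second sum is at most the first multiplied by the complex numerical radius of $Z$.

Since $Z$ acts separately on the columns, its numerical radius is the maximum of $|r+(r^{-1}-r)\ell|$ over the numbers $\ell=-v^*L_\nu v/v^*D_\nu v$. These satisfy $|\ell|\le\gamma|1-\ell|$, and hence $|1-\ell|\ge1/2$. Therefore
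$$1-|r+(r^{-1}-r)\ell|^2=(1-r^2)\big(|1-\ell|^2-r^{-2}|\ell|^2\big)\ge\tfrac14(1-r)(r-\gamma).$$
The numerical radius is thus at most $1-\kappa$, where $\kappa=(1-\gamma)(r-\gamma)/16$. It follows that the left side of (4.4) is at least $\kappa S^2$.

Choose $\delta=\kappa/(2C_1)$. Then $S\le C|e^{(0)}|/\kappa$. Since $|e^{(n)}|\le r^nS$, we get
$$\|e^{(n)}\|\le\frac{C}{r-\gamma}\Big(\frac{\sum\tilde w_\nu}{\min\tilde w_\nu}\Big)^{1/2}r^n\|e^{(0)}\|\le\Big(\frac C{r-\gamma}\Big)^kr^n\|e^{(0)}\|.\tag{4.5}$$
Taking $r=\gamma+(1-\gamma)k/\{2(n+k)\}$ gives $r^n\le C^k\gamma^n$ and proves (4.1).

For (4.2), use $\tilde w=w$ and $\Psi=\Pi$, so that all $\eta_m$ vanish. Then take $r=\gamma+(1-\gamma)/(2n)$ in the first inequality of (4.5).

Finally, (4.5) with $r=(1+\gamma)/2$ gives an $m\le Ck$ for which $\|e^{(m)}\|\le\frac12\|e^{(0)}\|$. Applying (3.3) to successive iterates,
$$\|e^{(0)}\|\le2\|\theta^{(m)}-\theta^{(0)}\|\le C^k\|\theta^{(1)}-\theta^{(0)}\|.$$
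This proves the remaining assertion. □

REMARK. The quotient defining $\gamma$ is a classical bound for the eigenvalues of the unconstrained Gauss–Seidel matrix (see Varga [13]). The one-cycle estimate of [9] gives the error rate $\{c_0/(1+c_0)\}^{1/2}$. Here $c_0$ is the largest eigenvalue of $D^{-1}L\Sigma L'$, maximized over the matrices in use.

Our rate is strictly smaller. By (2.2), $\gamma^2=c_1/(1+c_1)$, where $c_1$ is the maximum of $|v^*L'v|^2/\{(v^*Dv)(v^*\Sigma^{-1}v)\}$. The Cauchy–Schwarz inequality gives $c_1\le c_0$. Equality would require $L'v=\alpha\Sigma^{-1}v$ and $L\Sigma L'v=c_0Dv$ for some $\alpha$ and some $v\neq0$. Then $\alpha Lv=c_0Dv$, which is impossible because $D^{-1}L$ is nilpotent and $c_0>0$. We do not claim that $\gamma$ is the best possible rate.

We next determine the best constants that are independent of $k$. Problems with $\theta^{(0)}=\hat\theta$ are excluded from the suprema.

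THEOREM 4.2. *Let $n\ge1$ and $1\le i\le p$.*

(i) *Over the problems of any fixed size $k\ge2p^2n+2$,*
$$\sup\frac{\|\theta^{i(n)}-\hat\theta^i\|}{\|\theta^{(0)}-\hat\theta\|}=(T^n\mathbf 1)_i .$$

(ii) *If $b_*<1$ and $y=\mathbf 1+Ty$, then over the problems of all sizes,*
$$\sup\frac{\|\theta^{i(n)}-\hat\theta^i\|}{\|\theta^{(1)}-\theta^{(0)}\|}=(T^ny)_i .$$

(iii) *If $b_*\ge1$, then $\|\theta^{(n)}-\hat\theta\|/\|\theta^{(1)}-\theta^{(0)}\|$ is unbounded over the problems of all sizes.*

PROOF. Compare the algorithm with the constant run $\hat\theta$. Then (3.3) gives the upper bound in (i). If $\|\theta^{(1)}-\theta^{(0)}\|=1$, then
$$d^{(0)}\le\mathbf 1+d^{(1)}\le\mathbf 1+Td^{(0)}.$$
Hence $d^{(0)}\le y$ by Lemma 2.1(i), which gives the upper bound in (ii).

For the lower bounds, let $v_0,\dots,v_Q$ be nonnegative vectors in $\mathbb R^p$. For $m=(q-1)p+i$ with $1\le q\le Q$ and $1\le i\le p$, choose $\Sigma[m]\in\mathcal S$ attaining the maximum that defines $(Tv_{q-1})_i$. Put $\epsilon_{mj}=-1$ if its coefficient $\beta_{ij}$ is negative, and $\epsilon_{mj}=1$ otherwise. Choose $\Sigma[0]\in\mathcal S$ arbitrarily and put $\epsilon_{0j}=1$. Let $\pi_j(m)$ be the largest of $0,j,j+p,j+2p,\dots$ not exceeding $m$.

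Take *sites* $(m,s)$ with $0\le m\le pQ$ and $s=\pm1$. Define the *$j$-centre* of $(m,s)$ to be $(\pi_j(m),s\epsilon_{mj})$. Every $j$-centre is its own $j$-centre. For each $j$ and each site different from its $j$-centre, add a new point, called a *link*, lying above these two sites. There are no other order relations. The total number of points is $2p^2Q+2$.

For $0<t<1$, give the site $(m,s)$ the matrix $t^{-m}\Sigma[m]$, and give each link the matrix $t^{-pQ-1}\Sigma[0]$. Choose $\hat\theta^j$ so that two sites have equal values exactly when they have the same $j$-centre. At a link, let $\hat\theta^j$ be the larger of the two values below it. Then $\hat\theta$ is isotonic, and each $j$-block consists of the sites with one given $j$-centre, together with some links.

Apply Lemma 3.1. As $t\to0$, the operator $E_j$ tends to the operator assigning to each $j$-block the value at its centre. By continuity, it suffices to compute with this limiting linear recursion.

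Say that an error matrix has *profile* $(u_0,\dots,u_Q)$, where $u_q\in\mathbb R^p$, if each row $j$ equals

* $su_{0j}$ on the block with centre $(0,s)$;
* $su_{qj}$ on the block with centre $((q-1)p+j,s)$, for $q\ge1$.

One cycle produces a matrix with another profile $u^+$. The vector $u_0^+$ is a linear function of $u_0$. For $q\ge1$, the choice of the signs $\epsilon_{mj}$ gives
$$u^+_{qi}=\sum_{j<i}|\beta_{ij}|u^+_{qj}+\sum_{j>i}|\beta_{ij}|u_{q-1,j},$$
with the coefficients of $\Sigma[(q-1)p+i]$. Consequently,
$$u_{q-1}=v_{q-1}\quad\text{implies}\quad u_q^+=Tv_{q-1}.\tag{4.6}$$

For (i), take $Q=n$ and $v_q=T^q\mathbf 1$, and start from the profile $(\mathbf 1,0,\dots,0)$. By (4.6), its last member after $n$ cycles is $T^n\mathbf 1$.

For (ii) and (iii), take $Q=M+n$ with $M\ge1$. Let $v_q=y_q$ for $q\le M$ and $v_q=T^{q-M}y_M$ for $q>M$. Start from the profile $(v_0,\dots,v_Q)$. The first cycle subtracts $\mathbf 1$ from members $1,\dots,M$ and leaves the others unchanged, so the largest change is $1$. After $n$ cycles the last member is $T^ny_M$.

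If $b_*<1$, this tends to $T^ny$ as $M\to\infty$. If $b_*\ge1$, take $d$ from Lemma 2.1(ii). Induction gives $y_M\ge Md$, and so $T^ny_M\ge Md$. □

REMARK. If $b<1$, then $T^ny\le b^n(1-b)^{-1}\mathbf 1$, so (ii) contains [12, Theorem 4.3]. Its condition can be much weaker. For $\Sigma=(\rho^{|i-j|})$ with $0<|\rho|<1$, we have $b\ge|\rho|(p-1)^{1/2}$, whereas $b_*\le2|\rho|/(1+\rho^2)<1$.

The upper bounds use a standard comparison argument (see Ortega and Rheinboldt [8]). What is new is that they cannot be improved. The resulting criterion resembles that of Chazan and Miranker [1] for chaotic relaxation. There the failure is caused by the schedule of updates and delays, while here the schedule is fixed.

Let $N(k,\varepsilon)$ be the least $n$ such that $\|e^{(m)}\|\le\varepsilon\|e^{(0)}\|$ for all $m\ge n$ and all problems of size $k$. We write $f\asymp g$ for $C^{-1}g\le f\le Cg$.

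THEOREM 4.3. *For $k\ge1$ and $0<\varepsilon\le1/2$,*
$$N(k,\varepsilon)\asymp\begin{cases}\log(1/\varepsilon)&\text{if }b_*<1,\\ k+\log(1/\varepsilon)&\text{if }b_*\ge1.\end{cases}$$

PROOF. The upper bounds follow from (3.3) with Lemma 2.1(i), and from (4.5).

If $b_*\ge1$, then $\|T^n\mathbf 1\|\ge1$ for all $n$ by Lemma 2.1(ii). Theorem 4.2(i) therefore gives $N(k,\varepsilon)\ge k/C$.

For the logarithmic lower bound, take the simple order, a common nondiagonal $\Sigma$, and a $\hat\theta$ with strictly increasing rows. All blocks are single points, so the linear recursion multiplies each column by $G=-(D+L)^{-1}L'$. Hadamard's inequality gives
$$\det(I-G)=\det\Sigma^{-1}/\det D<1.$$
Thus $G$ has a nonzero eigenvalue, and $\|G^n\|_{\rm op}\ge C^{-n}$. □

When $b_*>1$, the term $k$ is not peculiar to this algorithm.

COROLLARY 4.1. *Let $b_*>1$ and $k\ge4p^2+2$. There are an order and admissible matrices $\Lambda_\nu$ with the following property. If a map $F$ satisfies*
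$$\|F(x,\theta^{(0)})-\hat\theta\|\le\tfrac12\|\theta^{(0)}-\hat\theta\|$$
*for all $x$ and $\theta^{(0)}$, then its Lipschitz constant in $x$, in the maximum norm, is at least $C^{-1}b_*^{k/(2p^2)}$.*

PROOF. Use the last construction in the proof of Theorem 4.2, with $n=1$ and $M=\lfloor(k-2)/(2p^2)\rfloor-1$. Since $Ty_M\ge T^M\mathbf 1\ge b_*^Md$, we obtain a problem with
$$\|e^{(1)}\|\ge\tfrac12b_*^M\|\theta^{(1)}-\theta^{(0)}\|>0.$$
By Theorem 2.1(i), applied to each step of the first cycle, $\theta^{(1)}$ is the regression of the data
$$\tilde x_\nu=x_\nu+\Sigma_\nu L_\nu'(\theta_\nu^{(1)}-\theta_\nu^{(0)}).$$
Now $F(x,\hat\theta)=\hat\theta$, while $F(\tilde x,\hat\theta)$ lies within $\frac12\|e^{(1)}\|$ of $\theta^{(1)}$. These two values differ by at least $\frac12\|e^{(1)}\|$, and $\|\tilde x-x\|\le C\|\theta^{(1)}-\theta^{(0)}\|$. □

A prescribed sequence of univariate regressions and uniformly bounded linear operations has a Lipschitz constant at most exponential in its length. When $b_*>1$, any such method therefore needs at least order $k$ operations to halve the error in the worst case.

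## 5 The simple order

The proof of Theorem 4.2 used a specially constructed order. In the following cases the simple order suffices. We write $J$ for a diagonal matrix with entries $\pm1$.

THEOREM 5.1. (i) *Suppose that $J\Sigma J\in\mathcal S$ for all $\Sigma\in\mathcal S$ and all $J$. Then Theorems 4.2 and 4.3 hold with only the simple order allowed.*

(ii) *Suppose that $\mathcal S=\{\Sigma\}$ and that, for some $J$, either $JBJ\ge0$ or $JBJ\le0$ entrywise. This is always so for $p\le3$. Then Theorem 4.3 holds with only the simple order allowed.*

(iii) *Under the assumptions of* (ii)*, allow only the simple order and $\Lambda_1=\dots=\Lambda_k=\Sigma$. Then the supremum of $\|e^{(n)}\|/\|e^{(0)}\|$ over problems of all sizes is still $\|T^n\mathbf 1\|$. If $b_*>1$, then for this class $N(k,\varepsilon)\asymp\log k+\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$.*

PROOF. The logarithmic lower bound in Theorem 4.3 already used the simple order and a common covariance matrix.

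(i) In the proof of Theorem 4.2, we can now choose each $\Sigma[m]$ so that the relevant row of $B$ is nonnegative. Then all $\epsilon_{mj}=1$. Keep only the sites $(m,1)$, order them by $m$, and put $\hat\theta_{jm}=\pi_j(m)$. The $j$-blocks are intervals beginning at their centres, and the rest of the proof is unchanged.

(ii) For $p=3$, choose $J$ to make $\beta_{12}$ and $\beta_{13}$ nonnegative. If $\beta_{23}$ is then negative, reverse the first sign of $J$. This proves the assertion about $p=3$, and the case $p=2$ is immediate.

If $JBJ\ge0$, blocks consisting of single points give the linear recursion $G=JTJ$, for which $\|G^n\|_{\rm op}=\|T^n\mathbf 1\|$. Theorem 4.1 and Lemma 2.1(ii) then force $b_*<1$. This settles both (ii) and (iii) in that case.

Now let $JBJ\le0$. Take $k=2p^2n$, the simple order, and
$$w_\nu=t^\nu,\qquad\hat\theta_{j\nu}=\lfloor(\nu+j)/p\rfloor .$$
Apply Lemma 3.1, and start with errors of the form
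$$e_{j\nu}=(-1)^{\hat\theta_{j\nu}}u_j,\qquad u\in\mathbb R^p.\tag{5.1}$$
A complete $i$-block is a set $\{qp-i+l:0\le l<p\}$. On it, the weighted mean of $(-1)^{\hat\theta_{j\nu}}$ is $(-1)^qc_{ij}(t)$, where
$$c_{ij}(t)=\frac{\sum_{l=0}^{p-1}t^l(-1)^{\lfloor(j-i+l)/p\rfloor}}{\sum_{l=0}^{p-1}t^l}\longrightarrow\operatorname{sgn}(j-i)\qquad(j\ne i,\ t\to0).$$
Thus step $i$ preserves the form (5.1) and replaces $u_i$ by $\sum_j\beta_{ij}c_{ij}(t)u_j$. The interval on which this description is valid loses at most $p-1$ points at each end in each step. It is therefore nonempty after $n$ cycles.

On this interval a cycle multiplies $u$ by a matrix $G_t$, which does not depend on $n$. As $t\to0$, we have $G_t\to-JTJ$. Hence the ratio $\|e^{(n)}\|/\|e^{(0)}\|$ can be made at least $\|G_t^n\|_{\rm op}$, which tends to $\|T^n\mathbf 1\|$. As in Theorem 4.3, this proves (ii).

(iii) In the preceding example, let $1/t\ge2$ be an integer. Replace the point $\nu$ by $t^{\nu-k}$ consecutive copies with covariance matrix $\Sigma$ and the same datum and starting value. Averaging over each group of copies preserves isotonicity and does not increase the loss. By uniqueness, all regressions are constant on these groups, so the errors are unchanged. Letting $t\to0$ proves the first assertion.

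If $b_*>1$, the spectral radius of $T$ exceeds one by Lemma 2.1(ii). Fix $t$ so that the same is true of $G_t$. Then $\|G_t^n\|_{\rm op}\ge1$ for all $n$, and the replicated problem has at most $C^n$ points. Hence $N(k,\varepsilon)\ge C^{-1}\log k$. The upper bound is (4.2) with $W=k$. □

COROLLARY 5.1. *Take the simple order and $\Lambda_1=\dots=\Lambda_k=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, where $-1/(p-1)<\rho<1$ and $\rho\ne0$. Let $\zeta>0$ solve*
$$\sum_{l=1}^{p-1}\zeta^{-l}=\frac{1+(p-2)\rho}{|\rho|}.$$
*Then, with the supremum taken over all $k$, data and starting matrices,*
$$\sup\frac{\|e^{(n)}\|}{\|e^{(0)}\|}\asymp\zeta^{pn}.$$
*This tends to zero if and only if $\rho>-1/(2p-3)$, and in that case $\zeta^p<b$. If $\rho<-1/(2p-3)$, the worst-case number of cycles needed to halve the largest error has exact order $\log(2k)$.*

PROOF. All off-diagonal entries of $B$ equal $\beta=\rho/\{1+(p-2)\rho\}$. Thus Theorem 5.1(iii) applies, with $b_*=b=(p-1)|\beta|$.

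The positive vector $(\zeta,\zeta^2,\dots,\zeta^p)'$ is an eigenvector of the nonnegative matrix $T$ with eigenvalue $\zeta^p$. Hence $\|T^n\mathbf 1\|\asymp\zeta^{pn}$. The three conditions $\zeta<1$, $b<1$ and $\rho>-1/(2p-3)$ are equivalent. When they hold,
$$1=|\beta|\sum_{l=1}^{p-1}\zeta^{-l}<b\zeta^{-p}.$$
Finally, $b_*>1$ when $\rho<-1/(2p-3)$, so the last assertion follows from Theorem 5.1(iii). □

REMARK. The Remark in [12, section 4] notes that, for $p\ge3$, the range $-1/(p-1)<\rho\le-1/(2p-3)$ is not covered by the convergence condition. In this range the algorithm converges for each $k$, but not uniformly in $k$. We have not determined the exact condition for uniform convergence under the simple order when $p\ge4$ and $\mathcal S$ consists of a single matrix with an arbitrary sign pattern.
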